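\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,mathtools,booktabs}

\title{Coherence and Constant-Depth Circuits}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\ccsdesc[500]{Theory of computation~Finite Model Theory}
\ccsdesc[500]{Theory of computation~Circuit complexity}
\keywords{Dependence logic, coherence, model checking, preservation theorems, switching lemma}

\newcommand{\struct}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DL}{\mathcal{D}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\AC}{\mathrm{AC^0}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\LOG}{\mathrm{L}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\mach}{\mathsf{M}}
\newcommand{\Zero}{\mathit{Zero}}

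\begin{document}
\maketitle

\begin{abstract}
A formula of dependence logic is coherent if every team that falsifies it contains a falsifying sub-team of bounded size. For quantifier-free formulas, coherence implies first-order definability, and Fr\"ohlich, Kolaitis, and Meier conjectured the converse. The known proof of the converse needs a first-order definition that is also correct on infinite structures, so it gives no lower bound for model checking. We prove the conjecture for finite structures, in a stronger form: a quantifier-free formula over a relational vocabulary is coherent if and only if its model checking problem is in non-uniform $\AC$. This follows from a new preservation theorem: a downward closed class of finite relational structures has finitely many minimal non-members if and only if it is in $\AC$ and is closed under adding petals to large sunflowers. The theorem extends Rossman's homomorphism preservation theorem to a setting with inequalities. We also show that coherence of quantifier-free formulas is undecidable, and that some quantifier-free formula has a model checking problem that is neither in $\AC$ nor $\LOG$-hard under $\AC$ reductions. The last two results use equalities and unary relation symbols.
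\end{abstract}

\section{Introduction}

Dependence logic $\DL$, introduced by V\"a\"an\"anen~\cite{Vaananen}, adds to first-order logic $\FO$ the atoms $\dep(\bar y,z)$, which state that $z$ is a function of $\bar y$. Its formulas are evaluated on \emph{teams}, that is, on sets of assignments. In database terms, a team is a relation and a dependence atom is a functional dependency. A team satisfies a disjunction if it can be split into two parts that satisfy the two disjuncts. This makes model checking hard even without quantifiers: Kontinen~\cite{Kontinen} showed that it is $\NP$-complete for a disjunction of three atoms.

Kontinen also isolated a reason for model checking to be easy. A formula is \emph{coherent} if there is a $k$ such that every team falsifying it has a falsifying sub-team with at most $k$ assignments. The model checking problem of a coherent quantifier-free formula is $\FO$-definable, and so it has circuits of constant depth and polynomial size. Is coherence the only way for this to happen? Fr\"ohlich, Kolaitis, and Meier~\cite{FKM} showed that it is for disjunctions of two dependence atoms: each of these is coherent, or its model checking problem is complete for $\LOG$ or for $\NL$. They conjectured that coherence and first-order definability coincide for all quantifier-free formulas.

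Barlag et al.~\cite{Barlag} confirmed the conjecture for first-order definitions that are correct on \emph{all} structures, finite or infinite. Their proof applies the \L{}o\'s--Tarski theorem. Model checking, however, concerns finite inputs, and on finite structures the \L{}o\'s--Tarski theorem is false~\cite{Tait}. Their result therefore does not exclude an incoherent formula whose model checking problem is $\FO$-definable.

The known preservation theorems for finite structures do not close this gap. Rossman's theorem~\cite{Rossman08}, which he later derived from circuit lower bounds~\cite{Rossman17}, concerns properties preserved under homomorphisms. The failure of a dependence atom is not such a property, since it asserts an inequality. Inequalities are a real obstacle: Ajtai and Gurevich~\cite{AG} proved that Datalog queries that are $\FO$-definable in the finite are bounded, and that this fails when inequalities are allowed. The finite versions of the \L{}o\'s--Tarski theorem in~\cite{ADG} need sparse structures, whereas teams are arbitrary.

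\subparagraph*{Contributions.}
Our main result (\Cref{thm:main}) is that the following are equivalent for every quantifier-free $\DL$-formula $\varphi$ over a relational vocabulary:
\begin{itemize}
\item $\varphi$ is coherent;
\item the model checking problem for $\varphi$ is $\FO$-definable on finite structures;
\item the model checking problem for $\varphi$ is in non-uniform $\AC$.
\end{itemize}
Thus every incoherent quantifier-free formula comes with an unconditional circuit lower bound. In particular, it has no first-order definition on finite structures, even with the help of a linear order or of arithmetic.

We deduce this from a general theorem on finite structures (\Cref{thm:pres}). A \emph{sunflower} consists of copies of a small configuration that are disjoint outside a common core; the term goes back to the set systems of Erd\H{o}s and Rado~\cite{ER}. A class is \emph{sunflower-closed} if adding one more copy to a large sunflower never leads out of the class. We prove that a downward closed class has finitely many minimal non-members if and only if it is sunflower-closed and in $\AC$. This contains the qualitative form of Rossman's theorem. It also applies to monotone monadic SNP with inequality~\cite{FV} and to Boolean monadic Datalog with inequalities, provided that all variables occur in input atoms (\Cref{cor:snp}).

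The proof combines two known ideas. One is to pad a structure with copies of small pieces of itself, as in~\cite{Rossman08}. The other is to remove the layers of a circuit one at a time~\cite{Ajtai,FSS}. The standard random restrictions and blow-ups cannot be used here, because they create violations of functional dependencies. Our main tool is a switching lemma (\Cref{lem:switch}) that only enlarges sunflowers and renames elements at random.

Finally, we mark the limits of the main result, using formulas that contain equalities and relation symbols.
\begin{itemize}
\item Coherence of quantifier-free formulas is $\Sigma^0_2$-complete, and $k$-coherence is $\Pi^0_1$-complete for each $k\geq2$ (\Cref{thm:undec}). Decidability was left open in~\cite{Barlag}.
\item Some quantifier-free formula has a model checking problem in $\NL$ that is neither in $\AC$ nor $\LOG$-hard under $\AC$ reductions (\Cref{thm:intermediate}). So the lower bound cannot be obtained from $\LOG$-hardness, as it is for two atoms.
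\item The main result fails for formulas with universal quantifiers (\Cref{prop:universal}).
\end{itemize}
\Cref{tab:results} compares these results with earlier work.

\begin{table}
\centering
\begin{tabular}{llll}
\toprule
Formulas & $\FO$ on all structures & $\FO$ on finite structures & $\AC$\\
\midrule
disjunctions of two atoms & yes \cite{FKM} & yes \cite{FKM} & yes \cite{FKM}\\
quantifier-free & yes \cite{Barlag} & yes (Thm.~\ref{thm:main}) & yes (Thm.~\ref{thm:main})\\
universal & yes \cite{Barlag} & no (Prop.~\ref{prop:universal}) & no (Prop.~\ref{prop:universal})\\
\bottomrule
\end{tabular}
\caption{Does definability in the given sense imply coherence?}
\label{tab:results}
\end{table}

\section{Preliminaries}

All vocabularies are finite and relational, and $[n]=\{1,\dots,n\}$. The quantifier-free $\DL$-formulas over a vocabulary $\tau$ are built with $\land$ and $\lor$ from first-order literals and dependence atoms $\dep(\bar y,z)$, where $\bar y$ may be empty. A \emph{team} of a $\tau$-structure $\struct$ is a set of assignments of elements of $\struct$ to the free variables of the formula at hand.

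\begin{definition}
The relation $(\struct,T)\models\varphi$ is defined as follows:
\begin{itemize}
\item a literal holds if every $s\in T$ satisfies it;
\item $\dep(\bar y,z)$ holds if any two assignments in $T$ that agree on $\bar y$ agree on $z$;
\item $\varphi_1\land\varphi_2$ holds if both conjuncts hold;
\item $\varphi_1\lor\varphi_2$ holds if $T=T_1\cup T_2$ for teams with $(\struct,T_1)\models\varphi_1$ and $(\struct,T_2)\models\varphi_2$.
\end{itemize}
\end{definition}

We use two standard facts, which also hold in the presence of quantifiers~\cite{Vaananen}. Satisfaction is inherited by sub-teams. A formula without dependence atoms holds in a team if and only if every assignment in the team satisfies it.

The \emph{model checking problem} $\MC(\varphi)$ is to decide, for a finite $\struct$ and a team $T$, whether $(\struct,T)\models\varphi$. The team is treated as one more relation. A structure with domain $[n]$ is given to a circuit by one bit for each relation symbol and each tuple. The class $\AC$ consists of the problems decided by non-uniform families of circuits of constant depth, polynomial size, and unbounded fan-in. It contains all $\FO$-definable problems.

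\subparagraph*{Coherence.}
A formula $\varphi$ is \emph{$k$-coherent} if, whenever $(\struct,T)\not\models\varphi$, there is an $S\subseteq T$ with $|S|\leq k$ and $(\struct,S)\not\models\varphi$. It is \emph{coherent} if it is $k$-coherent for some $k$.

\begin{proposition}\label{prop:known}
Let $\varphi$ be a quantifier-free $\DL$-formula.
\begin{enumerate}[(1.)]
\item If $\varphi$ is coherent, then $\MC(\varphi)$ is $\FO$-definable. \hfill\cite[Thm.~4.9]{Kontinen}
\item If $\varphi$ is $k$-coherent on finite structures, then it is $k$-coherent. \hfill\cite[Thm.~16]{Barlag}
\end{enumerate}
\end{proposition}

\subparagraph*{Structures and sunflowers.}
Structures denoted by $A$, $B$, or $U$ are finite. We view them as a domain together with a set of \emph{facts} $E(a_1,\dots,a_j)$. A fact \emph{meets} a set if one of its elements lies in the set. An element is \emph{isolated} if it occurs in no fact. We write $A[X]$ for the substructure induced by $X$. An \emph{embedding} is an injective map that sends facts to facts; it need \emph{not} preserve non-facts.

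A class $\CC$ of finite $\sigma$-structures is \emph{downward closed} if it contains every structure that, after the removal of its isolated elements, embeds into a member of $\CC$. An \emph{obstruction} for $\CC$ is a non-member without isolated elements that becomes a member when any one fact is deleted. Obstructions are counted up to isomorphism.

Tuples of elements written with a bar have no repeated entries, and we also use them as sets. A \emph{$(k,l)$-pattern}, where $k\geq0$ and $l\geq1$, is a set $P$ of facts on $[k+l]$, each of which contains an element greater than $k$. For disjoint tuples $\bar c$ and $\bar q$ of lengths $k$ and $l$, let $P(\bar c,\bar q)$ be the result of substituting $\bar c\bar q$ for $1,\dots,k+l$. An \emph{$m$-sunflower} in $A$ with pattern $P$ and \emph{core} $\bar c$ consists of $m$ pairwise disjoint tuples $\bar q_i$, the \emph{petals}, such that $P(\bar c,\bar q_i)\subseteq A$ for all $i$.

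\begin{definition}
A class $\CC$ is \emph{sunflower-closed} if every pattern $P$ has a \emph{threshold} $m\geq1$ with the following property. If $A\in\CC$ contains an $m$-sunflower with pattern $P$ and core $\bar c$, and $\bar q$ consists of new elements, then $A\cup P(\bar c,\bar q)\in\CC$.
\end{definition}

\section{Model checking}

This section derives the main result from the following theorem, and then reduces the theorem to a switching lemma.

\begin{theorem}\label{thm:pres}
For a downward closed class $\CC$ of finite $\sigma$-structures, the following statements are equivalent:
\begin{enumerate}[(1.)]
\item $\CC$ has finitely many obstructions.
\item $\CC$ is sunflower-closed and in $\AC$.
\end{enumerate}
\end{theorem}

If the complement of $\CC$ is closed under homomorphisms, then $\CC$ is downward closed. It is also sunflower-closed with threshold $1$, since a new petal can be mapped onto an old one. So \Cref{thm:pres} implies Rossman's theorem~\cite{Rossman08}, without his bounds on the quantifier rank.

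\subsection{Colouring classes and coherence}

Fix a finite set of colours and a finite set $\mathcal F$ of structures without isolated elements, whose elements and facts are coloured. The \emph{colouring class} of $\mathcal F$ consists of the structures whose elements and facts can be coloured so that no member of $\mathcal F$ has a colour-preserving embedding into them.

\begin{lemma}\label{lem:colouring}
Every colouring class is downward closed and sunflower-closed.
\end{lemma}
\begin{proof}
Downward closure is clear. Let $j$ bound the number of elements of the members of $\mathcal F$, and let $P$ be a pattern. Suppose that $A$ has a valid colouring and contains an $m$-sunflower with pattern $P$ and core $\bar c$. If $m$ is large in terms of $P$, $j$, and the number of colours, then $j+1$ of the petals $\bar q_i$, together with their facts $P(\bar c,\bar q_i)$, are coloured identically. Colour the new petal $\bar q$ and its facts in the same way.

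Suppose that a member of $\mathcal F$ embeds into the result. Its image misses one of these $j+1$ petals, say $\bar q_i$. Replacing $\bar q$ by $\bar q_i$ gives a colour-preserving embedding into $A$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every quantifier-free $\DL$-formula $\varphi$ over a relational vocabulary, the following statements are equivalent:
\begin{enumerate}[(1.)]
\item $\varphi$ is coherent.
\item $\MC(\varphi)$ is $\FO$-definable on finite structures.
\item $\MC(\varphi)$ is in $\AC$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \Cref{prop:known} and $\FO\subseteq\AC$, it suffices to show that (3.) implies coherence on finite structures. Let $x_1,\dots,x_v$ be the variables of $\varphi$. Let $\sigma$ contain a $v$-ary symbol $E_\alpha$ for each set $\alpha$ of relational atoms in these variables. Encode a pair $(\struct,T)$ by the $\sigma$-structure $A(\struct,T)$ that has, for each $s\in T$, the fact $E_\alpha(s(x_1),\dots,s(x_v))$, where $\alpha$ is the set of relational atoms that $s$ satisfies. Since $\varphi$ is quantifier-free, $A(\struct,T)$ determines whether $(\struct,T)\models\varphi$. Let $\CC$ be the class of encodings of the pairs that satisfy $\varphi$.

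A $\sigma$-structure is an encoding if and only if no ground atom is asserted by a fact and denied by the same or another fact. An encoding belongs to $\CC$ if and only if each fact can be coloured with a set of occurrences of subformulas of $\varphi$ so that:
\begin{itemize}
\item every colour contains $\varphi$, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions;
\item the assignment encoded by a fact satisfies all literals in its colour;
\item if the colours of two facts share an occurrence of a dependence atom, then the two assignments do not violate it.
\end{itemize}
Each of these conditions forbids configurations of at most two facts. Hence $\CC$ is a colouring class.

In constant depth, one can test whether a $\sigma$-structure is an encoding and compute a pair that it encodes, by making exactly the asserted ground atoms true. So $\CC$ is in $\AC$. By \Cref{lem:colouring} and \Cref{thm:pres}, there is a $k$ such that all obstructions have at most $k$ facts. If $\struct$ is finite and $(\struct,T)\not\models\varphi$, then $A(\struct,T)$ contains an obstruction. Its facts encode a sub-team of size at most $k$ that falsifies $\varphi$.
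\end{proof}

The same argument applies to monotone monadic SNP with inequality~\cite{FV}.

\begin{corollary}\label{cor:snp}
Let $\Psi=\exists I_1\cdots\exists I_j\,\forall\bar x\,\bigwedge_i\lnot\beta_i$, where $I_1,\dots,I_j$ are unary and each $\beta_i$ is a conjunction of $\sigma$-atoms, inequalities, and literals over $I_1,\dots,I_j$. Assume that every variable of $\beta_i$ occurs in a $\sigma$-atom of $\beta_i$. If the class of finite models of $\Psi$ is in $\AC$, then $\lnot\Psi$ is equivalent on finite structures to a finite union of conjunctive queries with inequalities.
\end{corollary}
\begin{proof}
Colour each element with the set of those $I_1,\dots,I_j$ that contain it. Forbid the coloured images of the $\sigma$-atoms of $\beta_i$ under the assignments that satisfy $\beta_i$. This shows that the finite models of $\Psi$ form a colouring class. Each of its finitely many obstructions gives one query.
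\end{proof}

A Boolean monadic Datalog query with inequalities is of the form $\lnot\Psi$ if its rules obey the same condition on variables.

\subsection{Local functions}

Let $\bar u$ and $\bar u'$ be tuples of equal length in $\sigma$-structures $A$ and $A'$. We write $(A',\bar u')\preceq_w(A,\bar u)$ if
\begin{itemize}
\item the map $\bar u\mapsto\bar u'$ is an embedding of $A[\bar u]$ into $A'$, and
\item for every set $Z$ of at most $w$ elements of $A'$, the map $\bar u'\mapsto\bar u$ extends to an embedding of $A'[\bar u'\cup Z]$ into $A$.
\end{itemize}
Thus the two tuples satisfy the same facts, and every small configuration around $\bar u'$ also occurs around $\bar u$. The relation $\preceq_w$ is a preorder. Its equivalence classes are the \emph{$w$-types}, and $\tp_w(A,\bar u)$ denotes the class of $(A,\bar u)$. This class is determined by the isomorphism types of the pairs $(A[\bar u\cup Z],\bar u)$ with $|Z|\leq w$. Hence there are finitely many $w$-types for each length of $\bar u$.

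\begin{definition}
A Boolean function $g$ on the $\sigma$-structures with domain $[n]$ is \emph{$w$-local} if for every $A$ there is a tuple $\bar u$ of length at most $w$, a \emph{certificate} for $g$ at $A$, such that $g(A')=g(A)$ whenever $(A',\bar u)\preceq_w(A,\bar u)$.
\end{definition}

Input bits are $w$-local if $w$ bounds the arities in $\sigma$. The negation of a $w$-local function is $w$-local, and a $w$-local function is $(w+1)$-local.

\begin{lemma}[Switching lemma]\label{lem:switch}
Let $\CC$ be downward closed and sunflower-closed. For all $w$ and $c$, there are $w'$ and $a$ such that for every sufficiently large $n$ there is an $N$ with $n\leq N\leq n^a$ and the following property. Let $G$ be a set of at most $N^c$ functions on the structures with domain $[N]$, each of which is a disjunction of $w$-local functions. Then there is a map $\Phi$ from structures with domain $[n]$ to structures with domain $[N]$ such that
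\begin{enumerate}[(a)]
\item for all $B$, we have $B\in\CC$ if and only if $\Phi(B)\in\CC$;
\item $g\circ\Phi$ is $w'$-local for every $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of \Cref{thm:pres}]
If $\CC$ has finitely many obstructions, then it is $\FO$-definable and is a colouring class with one colour. So (1.) implies (2.).

Assume (2.). Then there are $d$, $w$, and $c$ such that, for all large $N$, membership in $\CC$ on the domain $[N]$ is computed by a circuit of the following kind. It has at most $N^c$ nodes, its inputs are $w$-local functions, its gates are $\lor$ and $\lnot$, and each path contains at most $d$ $\lor$-gates. If $d>0$, apply \Cref{lem:switch} to the inputs and to the $\lor$-gates that have no $\lor$-gate below them. After composition with $\Phi$, these nodes can be treated as $w'$-local inputs. We obtain circuits of the same kind for all large $n$, with parameters $d-1$, $w'$, and $ac$.

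After $d$ steps, there is a $w$ such that membership on $[n]$ is $w$-local for all large $n$. Let $B\notin\CC$. Add isolated elements so that its domain is $[n]$ for a large $n$, and let $\bar u$ be a certificate at $B$. Let $B'$ have domain $[n]$ and only the facts of $B[\bar u]$. The identity map shows that $(B',\bar u)\preceq_w(B,\bar u)$, so $B'\notin\CC$. Hence every obstruction has at most $w$ elements.
\end{proof}

\section{The switching lemma}

This section proves \Cref{lem:switch}. Fix $\sigma$, $\CC$, $w\geq2$, and $c$. A quantity is \emph{bounded} if it has an upper bound that depends only on these data. We assume that $n$ is large compared with all bounded quantities.

The structure $\Phi(B)$ will be $B$ with many additional petals, under a random renaming. If some tuple makes a disjunction true, then, with few exceptions, so does a copy of the tuple in the additional petals. By moving to such copies repeatedly, we will reach a tuple that depends on only a bounded part of $B$. Petals must carry sunflowers of their own for this to work, so we first describe nested sunflowers.

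\subsection{Sunflower predicates}

Put $R\coloneqq w+1$, $s_0\coloneqq w$, and $s_r\coloneqq s_{r-1}^2$. We define vocabularies $\sigma=\sigma_0\subseteq\dots\subseteq\sigma_R$. A \emph{pattern of rank $r$} is a $(k,l)$-pattern over $\sigma_{r-1}$ with $k+l\leq s_{r-1}$, tagged with $r$. The vocabulary $\sigma_r$ extends $\sigma_{r-1}$ by a $k$-ary symbol $S_P$ for each such pattern $P$. The facts $S_P(\bar c)$ have rank $r$, and their arguments must be distinct. The $\sigma$-facts have rank $0$.

By recursion on the rank, we define the \emph{unfolding} $A^\circ$ of a $\sigma_r$-structure $A$. Keep the $\sigma$-facts of $A$, and replace each fact $S_P(\bar c)$ by an $m_P$-sunflower with pattern $P^\circ$ and core $\bar c$ whose petals consist of new elements. Here $P^\circ$ is the unfolding of $P$, viewed as a pattern over $\sigma$ with the same core as $P$, and $m_P$ is a threshold of $P^\circ$ for $\CC$. Fix a bounded number $m$ that exceeds the number of elements in the unfolding of any single fact.

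Every $\sigma$-structure $B$ has a natural $\sigma_R$-expansion $B^*$. For $r=1,\dots,R$ and each pattern $P$ of rank $r$, add the fact $S_P(\bar c)$ if the structure obtained so far contains an $m$-sunflower with pattern $P$ and core $\bar c$.

A fact $f'$ is a \emph{consequence} of a fact $f$ if all elements of $f'$ occur in $f$, the rank of $f'$ is at most that of $f$, and $f\in A^*$ implies $f'\in A^*$ for every $\sigma$-structure $A$. This notion is invariant under renaming elements. A $(k,l)$-pattern is \emph{closed} if it contains every consequence of one of its facts that involves an element greater than $k$.

\subsection{The padded structure}

\subparagraph*{Slots.}
A \emph{level} is a triple $\lambda=(r,k,d)$ with $1\leq r\leq R$, $0\leq k<s_{r-1}$, and $0\leq d\leq s_{r-1}$. Levels are ordered lexicographically. Put $s\coloneqq(R+1)s_R$ and $b\coloneqq2s+3$.

We build a set $\Omega$, independent of $B$, by starting from $[n]$ and treating the levels in \emph{decreasing} order. Elements created at level $(r,k,d)$ have \emph{rank} $r$. Let $D_\lambda$ consist of $[n]$ and the elements of level greater than $\lambda$, and let $\Omega_r$ consist of $[n]$ and the elements of rank greater than $r$. At level $\lambda=(r,k,d)$, we create a tuple of $l$ new elements, the \emph{slot} $(\lambda,P,\bar c,i)$, for
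\begin{itemize}
\item every $(k,l)$-pattern $P$ of rank $r$,
\item every $k$-tuple $\bar c$ in $\Omega_r$, the \emph{core} of the slot, and
\item every \emph{index} $i$ with $1\leq i\leq|D_\lambda|^b$.
\end{itemize}
Slots that differ only in their index are \emph{siblings}. We have $[n]=\Omega_R\subseteq\dots\subseteq\Omega_0=\Omega$. The number of levels is bounded, so $N\coloneqq|\Omega|\leq n^a$ for a bounded $a$.

The \emph{$r$-support} $X_r\subseteq\Omega_r$ of a set $X\subseteq\Omega$ is defined as follows: $X_0=X$, and $X_r$ consists of $X_{r-1}\cap\Omega_r$ and the cores of the slots of rank $r$ that meet $X_{r-1}$. The \emph{hull} of $X$ is the least superset of $X$ that includes, with any element of a slot, the whole slot and its core. Its slots of rank $r$ are those that meet $X_{r-1}$. Hence, if $|X|\leq w$, then $|X_r|\leq s_r$ and the hull has at most $s$ elements.

Let $V\subseteq\Omega_r$. An injective map $e\colon V\to\Omega_r$ has an injective \emph{lift}, also written $e$, defined on all elements whose $r$-support lies in $V$. For the ranks $r,r-1,\dots,1$ in turn, it maps the slot $(\lambda,P,\bar c,i)$ entry by entry to $(\lambda,P,e(\bar c),i)$. Lifting commutes with composition, and with taking $j$-supports for $j\leq r$. The image of an element depends only on the values of $e$ on its $r$-support.

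\subparagraph*{Filling the slots.}
Given $B$ with domain $[n]$, we define $\sigma_r$-structures $U_r$ with domain $\Omega_r$. Let $U_R\coloneqq B^*$. A slot $\bar q=(\lambda,P,\bar c,i)$ of rank $r$ is \emph{active} if $P$ is closed and $S_P(\bar c)\in U_r$. The structure $U_{r-1}$ has the $\sigma_{r-1}$-facts of $U_r$ and, for each active slot $\bar q$ of rank $r$, the facts $P(\bar c,\bar q)$. We say that the latter are \emph{added for} $\bar q$. Note that a fact of $U_{r-1}$ meets a slot of rank $r$ if and only if it was added for that slot.

\begin{lemma}\label{lem:basic}
Let $U_r$ and $U'_r$ be obtained from $B$ and $B'$. The following statements are true:
\begin{enumerate}[(1.)]
\item $U_r$ contains all consequences of its facts.
\item If $e$ is an embedding of $U_r[V]$ into $U'_r$ and $j\leq r$, then the lift of $e$ sends all facts of $U_j$ inside its domain to facts of $U'_j$.
\item $B\in\CC$ if and only if $U_0\in\CC$.
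\end{enumerate}
\end{lemma}
\begin{proof}
(1.) This holds for $U_R=B^*$ by definition. Assume it for $U_r$, and let $f'$ be a consequence of a fact added for an active slot $\bar q=(\lambda,P,\bar c,i)$ of rank $r$. If $f'$ meets $\bar q$, then it is added too, because $P$ is closed. Otherwise $f'$ lies inside $\bar c$. Every expansion $A^*$ that contains $S_P(\bar c)$ contains some $P(\bar c,\bar q')$, and therefore contains $f'$. So $f'$ is a consequence of $S_P(\bar c)$ and belongs to $U_r$. Its rank is less than $r$, so it belongs to $U_{r-1}$.

(2.) A fact of $U_{r-1}$ inside the domain of the lift belongs to $U_r[V]$, or it was added for an active slot $(\lambda,P,\bar c,i)$ with $\bar c\subseteq V$. In the second case $S_P(e(\bar c))\in U'_r$, so the image slot is active. This proves the claim for $j=r-1$, and we iterate.

(3.) One direction follows from $B\subseteq U_0$. For the other, let $B\in\CC$. We show that $U_r^\circ\in\CC$ for $r=R,\dots,0$. This suffices, since $U_0^\circ=U_0$.

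Let $S_P(\bar c)\in B^*$. The unfolding of this fact is generated by repeatedly taking a fact $S_{P'}(\bar c')$ generated before, choosing unused elements $\bar q$, and generating $P'(\bar c',\bar q)$. This process can be carried out inside $B^*$. Indeed, each such fact comes with an $m$-sunflower in $B^*$, and fewer than $m$ elements are ever used, so some petal is still unused. Hence $B$ contains an $m_P$-sunflower with pattern $P^\circ$ and core $\bar c$. So $U_R^\circ$ arises from $B$ by adding petals, one at a time, to sunflowers that have reached their thresholds. Thus $U_R^\circ\in\CC$.

Now let $U_r^\circ\in\CC$. For each active slot $(\lambda,P,\bar c,i)$ of rank $r$, the structure $U_r^\circ$ contains an $m_P$-sunflower with pattern $P^\circ$ and core $\bar c$. Adding one petal for each of these slots gives a member of $\CC$. Apart from isolated elements, $U_{r-1}^\circ$ embeds into this member.
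\end{proof}

A \emph{sibling swap} is the lift of a permutation of $\Omega_{r-1}$ that exchanges two siblings of rank $r$ and fixes everything else. It is an automorphism of $U_{r-1}$, and hence of $U_{r-2},\dots,U_0$, for every $B$. Two tuples are \emph{similar} if a product of sibling swaps maps one to the other. Similar tuples have the same $w$-type in $U_0$ and the same $R$-support.

\subsection{Random renaming}

From now on, tuples denoted by $\bar u$ have length at most $w$.

\begin{definition}
Let $\bar u$ be a tuple in $\Omega$ with $(r-1)$-support $V$, and let $\lambda=(r,k,d)$ be a level such that $V$ has no element of level $\lambda$. A \emph{move} for $\bar u$ at level $\lambda$ is a triple $(\bar q,P,\bar c)$, where $P$ is a $(k,l)$-pattern of rank $r$, $\bar q$ is an $l$-tuple in $V\cap D_\lambda$, and $\bar c$ is a $k$-tuple in $\Omega_r$. Its \emph{results} are the tuples $\rho_i\bar u$ for $1\leq i\leq|D_\lambda|^b$, where $\rho_i$ is the lift of the permutation of $\Omega_{r-1}$ that exchanges $\bar q$ with the slot $(\lambda,P,\bar c,i)$.
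\end{definition}

Since $|V|\leq s_{r-1}$, for every $k$ some level $(r,k,d)$ has no element in $V$. This is the purpose of the third component of a level.

A \emph{term set} is a set of pairs $(p,\bar u)$, where $\bar u$ is a tuple in $[N]$ and $p$ is a $w$-type of tuples of the same length. The next lemma is purely combinatorial and does not involve $B$.

\begin{lemma}\label{lem:random}
For any family of at most $N^c$ term sets, there is a bijection $\pi\colon\Omega\to[N]$ such that each $H$ in the family has a set $K\subseteq\Omega$ of bounded size, equal to its own hull, with the following property. If $(p,\pi\bar u)\in H$ and $(\bar q,P,\bar c)$ is a move for $\bar u$ with $\bar q\cap K=\emptyset$, then $(p,\pi\bar u')\in H$ for some $\bar u'$ that is similar to a result of the move.
\end{lemma}
\begin{proof}
Choose $\pi$ uniformly at random. Fix $H$ and a level $\lambda=(r,k,d)$, and put $\mu\coloneqq|D_\lambda|\geq n$. Let $\Gamma$ be the group generated by the sibling swaps at levels less than $\lambda$, and let
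\[
\hat H\coloneqq\{(p,\gamma\bar u)\mid\gamma\in\Gamma,\ (p,\pi\bar u)\in H\}.
\]
Let $\rho$ be the lift of a permutation of $\Omega_{r-1}$ that fixes all elements of level less than $\lambda$ in $\Omega_{r-1}$. It commutes with the generators of $\Gamma$ of rank $r$, and it conjugates each generator of smaller rank to another one. So $\rho\Gamma=\Gamma\rho$. Replacing $\pi$ by $\pi\rho$ therefore replaces $\hat H$ by $\rho^{-1}\hat H$. Hence \emph{the distribution of $\hat H$ is invariant under $\rho$}.

A \emph{candidate} consists of a $w$-type $p$, a tuple $\bar u$, and a move $(\bar q,P,\bar c)$ for $\bar u$ at level $\lambda$. It \emph{fails} if $(p,\bar u)\in\hat H$ but $(p,\rho_i\bar u)\notin\hat H$ for all $i$. A \emph{chain} is a sequence of candidates $(p_j,\bar u_j,\bar q_j,P_j,\bar c_j)$ in which each $\bar q_j$ is disjoint from the $(r-1)$-supports of $\bar u_1,\dots,\bar u_{j-1}$. Put $t\coloneqq ac+1$.

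\smallskip\noindent\emph{A fixed chain.}
We claim that all candidates of a fixed chain of length $t$ fail with probability at most $(t/\mu^b)^t$. Choose pairwise disjoint sets $I_1,\dots,I_t$ of $\lfloor\mu^b/t\rfloor$ indices each, and let $\rho_{j,i}$ be the permutations belonging to the $j$-th move. Consider the list consisting of $\bar u_j$ followed by the tuples $\rho_{j,i}\bar u_j$ with $i\in I_j$. Let $\mathcal E_j$ be the event that $\bar u_j$ is the only member $\bar u$ of this list with $(p_j,\bar u)\in\hat H$. Failure of the $j$-th candidate implies $\mathcal E_j$.

For $i\in I_j$, the permutation $\rho_{j,i}$ exchanges $\bar u_j$ with $\rho_{j,i}\bar u_j$. It fixes the other members of the $j$-th list and all members of the earlier lists, because their $(r-1)$-supports miss both $\bar q_j$ and the slot $(\lambda,P_j,\bar c_j,i)$. By invariance, we obtain $|I_j|+1$ disjoint subevents of $\mathcal E_1\cap\dots\cap\mathcal E_{j-1}$, each as likely as $\mathcal E_1\cap\dots\cap\mathcal E_j$. Since $|I_j|+1\geq\mu^b/t$, the claim follows by induction.

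\smallskip\noindent\emph{Counting chains.}
Replace $\bar u$ by $\gamma\bar u$ with $\gamma\in\Gamma$ in a candidate. This changes only elements of level less than $\lambda$ in the $(r-1)$-support, so it preserves candidates and chains. It also preserves failure, because $\rho_i\Gamma=\Gamma\rho_i$. By applying swaps of ranks $r,r-1,\dots,1$ in turn, we may therefore assume that all slots of level less than $\lambda$ in the hull of $\bar u$ have index at most $s$. The hull has no element of level $\lambda$. So $\bar u$ is determined by the at most $s$ elements of its hull in $D_\lambda$ and a bounded amount of further information. Given $\bar u$, there are boundedly many choices for $p$, $\bar q$, and $P$, and at most $\mu^s$ choices for $\bar c$. Hence we need to consider at most $\mu^{2s+1}=\mu^{b-2}$ candidates.

The probability that there is a chain of $t$ failing candidates is thus at most
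\[
\bigl(\mu^{b-2}\cdot t/\mu^b\bigr)^t\leq\mu^{-t}\leq n^{-ac-1}.
\]
There are at most $n^{ac}$ term sets and boundedly many levels. So for some $\pi$, no term set has such a chain at any level. Fix this $\pi$. Given $H$, choose a longest chain of failing candidates at each level, and let $K$ be the hull of the union of all tuples $\bar u_j$ in these chains. Then $K$ has bounded size. No candidate with $\bar q\cap K=\emptyset$ fails, since it would extend one of the chains. This is the required property.
\end{proof}

\subsection{Moving a witness}

Let $g\in G$. Let $H$ consist of all pairs $(\tp_w(A,\bar u),\bar u)$ such that some disjunct of $g$ is true at $A$ and $\bar u$ is a certificate for this disjunct at $A$. Then $g(A)=1$ if and only if $\tp_w(A,\bar u)\preceq_w p$ for some $(p,\bar u)\in H$. Apply \Cref{lem:random} to these term sets, and define
\[
\Phi(B)\coloneqq\pi(U_0).
\]
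Part (a) of \Cref{lem:switch} holds by \Cref{lem:basic}. For part (b), fix $g$ with its sets $H$ and $K$. Call a tuple $\bar u$ in $\Omega$ a \emph{witness} for $B$ if there is a $p$ with $(p,\pi\bar u)\in H$ and $\tp_w(U_0,\bar u)\preceq_w p$. Then $g(\Phi(B))=1$ if and only if $B$ has a witness.

The next lemma gives conditions under which a move turns a witness into a witness.

\begin{lemma}\label{lem:move}
Let $\bar u$ be a witness with $(r-1)$-support $V$. Let $(\bar q,P,\bar c)$ be a move for $\bar u$ at a level $(r,k,d)$, with $\bar q\cap K=\emptyset$ and $\bar c\subseteq V\setminus\bar q$. Assume the following:
\begin{enumerate}[(i)]
\item the facts of $U_{r-1}[V]$ that meet $\bar q$ are exactly $P(\bar c,\bar q)$;
\item $P$ is empty or $S_P(\bar c)\in U_r$;
\item whenever $V\setminus\bar q\subseteq Y\subseteq\Omega_{r-1}$ and $|Y|\leq2s_{r-1}$, there is an embedding of $U_{r-1}[Y]$ into $U_{r-1}$ that fixes $V\setminus\bar q$ pointwise and whose image misses $\bar q$.
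\end{enumerate}
Then some witness is similar to a result of the move.
\end{lemma}
\begin{proof}
By \Cref{lem:random}, it suffices to show that $(U_0,\rho\bar u)\preceq_w(U_0,\bar u)$ for every result $\rho\bar u$. Let $\bar q'$ be the slot that $\rho$ exchanges with $\bar q$. It is disjoint from $V$. By (i) and \Cref{lem:basic}\,(1.), the pattern $P$ is closed. By (ii), the facts of $U_{r-1}$ that meet $\bar q'$ are therefore exactly $P(\bar c,\bar q')$. So $\rho$ embeds $U_{r-1}[V]$ into $U_{r-1}$. By \Cref{lem:basic}\,(2.), it embeds $U_0[\bar u]$ into $U_0$.

Now let $Z\subseteq\Omega$ with $|Z|\leq w$. Put $Y\coloneqq((V\setminus\bar q)\cup Z_{r-1})\setminus\bar q'$, take the embedding given by (iii), and extend it by $\bar q'\mapsto\bar q$. The extension is injective and maps $P(\bar c,\bar q')$ to $P(\bar c,\bar q)$. So it embeds $U_{r-1}[Y\cup\bar q']$ into $U_{r-1}$. It agrees with the involution $\rho$ on $\rho(V)$. Its lift therefore embeds $U_0[\rho\bar u\cup Z]$ into $U_0$ and maps $\rho\bar u$ to $\bar u$.
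\end{proof}

We first use moves to vacate the slots of the highest rank.

\begin{lemma}\label{lem:vacate}
If $B$ has a witness, then it has one whose $(R-1)$-support $V$ satisfies $V\subseteq[n]\cup K$ and $|V\setminus K|\leq w$.
\end{lemma}
\begin{proof}
The \emph{profile} of a tuple lists, for the pairs $(r,k)$ in lexicographic order, the number of elements of its $(r-1)$-support that have a level of the form $(r,k,d)$. Similar tuples have the same profile. Choose a witness whose profile is lexicographically greatest, and let $X$ be its set of entries. We claim that, for every $r$, no slot $\Sigma$ disjoint from $K$ meets $V\coloneqq X_{r-1}$ and satisfies one of the following:
\begin{description}
\item[Case 1:] $\Sigma$ has rank $r$, and its core is not contained in $V$.
\item[Case 2:] $\Sigma$ has rank $r+1$, and all slots of rank $r$ that meet $V$ lie in $K$.
\end{description}
Suppose that $\Sigma=(\lambda_0,P_0,\bar c_0,i)$ is such a slot. Let $\bar q$ enumerate $V\cap\Sigma$ and let $\bar c$ enumerate $V\cap\bar c_0$. Every fact of $U_{r-1}[V]$ that meets $\bar q$ was added for $\Sigma$. This is clear in Case~1. In Case~2 it holds because the facts inside $V$ that were added for slots of rank $r$ lie in $K$. Hence there is a pattern $P$ of rank $r$ that satisfies condition (i) of \Cref{lem:move}. Choose a level $\lambda=(r,|\bar c|,d)$ that has no element in $V$. In both cases, the pair $(r,|\bar c|)$ is less than the first two components of $\lambda_0$. So $(\bar q,P,\bar c)$ is a move at level $\lambda$.

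For (ii), let $P$ be non-empty, so that $\Sigma$ is active. An $m$-sunflower with pattern $P_0$ and core $\bar c_0$ restricts to one with pattern $P$ and core $\bar c$. Hence $S_P(\bar c)$ is a consequence of $S_{P_0}(\bar c_0)$, and $S_P(\bar c)\in U_r$ by \Cref{lem:basic}\,(1.).

For (iii), given $Y$, choose another sibling $\Sigma'$ of $\Sigma$ that misses $Y\cup K$. The swap of $\Sigma$ and $\Sigma'$ is an automorphism of $U_{r-1}$, and the image of $Y$ misses $\Sigma$. The swap fixes $V\setminus\bar q$: this set misses $\Sigma\cup\Sigma'$, and in Case~2 the slots of rank $r$ that meet it have their cores in $K$.

\Cref{lem:move} gives a new witness. Its profile is unchanged before the entry $(r,|\bar c|)$, and this entry has increased. This contradiction proves the claim.

Every slot is contained in $K$ or disjoint from it. Since Case~1 does not occur, $X_r\subseteq X_{r-1}\cup K$ for all $r$, and so $X_r\subseteq X\cup K$. Call a rank \emph{used} if $X\setminus K$ has an element of that rank. Since Case~2 does not occur, if $r+1$ is used and $r\geq1$, then $r$ is used. As $|X|\leq w<R$, the rank $R$ is not used. Hence $X_{R-1}\subseteq[n]\cup K$ and $X_{R-1}\setminus K\subseteq X$.
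\end{proof}

We now move most of the elements of $[n]$ into a slot of the vacated rank. Put $z\coloneqq(m+2)s_R$. For $W\subseteq W'\subseteq[n]$, we say that $W'$ \emph{represents $B$ over $W$} if, for every $Z\subseteq[n]$ with $|Z|\leq z$, there is an embedding of $B^*[W\cup Z]$ into $B^*[W']$ that fixes $W$ pointwise. If $W$ has bounded size, then such a $W'$ of bounded size exists: add to $W$ one set $Z$ for each isomorphism type of $B^*[W\cup Z]$ over $W$.

\begin{lemma}\label{lem:bounded}
Let $K\cap[n]=W_0\subseteq\dots\subseteq W_{w+1}$, where each $W_{j+1}$ represents $B$ over $W_j$. If $B$ has a witness, then it has one whose $R$-support lies in $W_{w+1}$.
\end{lemma}
\begin{proof}
Take the witness and the set $V$ from \Cref{lem:vacate}. The $w+1$ sets $W_{j+1}\setminus W_j$ are pairwise disjoint and miss $K$, so one of them misses $V$. Fix this $j$. Let $\bar c$ enumerate $V\cap W_j$ and let $\bar q$ enumerate $(V\cap[n])\setminus W_j$. Then $\bar q$ misses $K\cup W_{j+1}$. The slots of rank $R$ that meet $V$ lie in $K$, so their cores lie in $W_0$. If $\bar q$ is empty, we are done.

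Otherwise, every fact of $U_{R-1}[V]$ that meets $\bar q$ belongs to $B^*[\bar c\cup\bar q]$. So there is a pattern $P$ of rank $R$ that satisfies condition (i) of \Cref{lem:move}, and $(\bar q,P,\bar c)$ is a move at a suitable level $(R,|\bar c|,d)$.

For (ii), we show by induction on $i\leq m$ that $B^*$ contains an $i$-sunflower with pattern $P$ and core $\bar c$ whose petals miss $W_j$. Given $i<m$ such petals, map them into $W_{j+1}\setminus W_j$ by an embedding that fixes $W_j$. Then $\bar q$ is one more petal. Hence $S_P(\bar c)\in B^*$.

For (iii), the $R$-support $Y_R$ of $Y$ has at most $2s_R\leq z$ elements. Take an embedding of $B^*[W_j\cup Y_R]$ into $B^*[W_{j+1}]$ that fixes $W_j$. Its lift embeds $U_{R-1}[Y]$ into $U_{R-1}$, fixes $V\setminus\bar q$, and has an image that misses $\bar q$.

By \Cref{lem:move}, some witness is similar to a result of the move. Its $R$-support lies in $\bar c\cup W_0\subseteq W_j$.
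\end{proof}

\begin{proof}[Proof of \Cref{lem:switch}]
It remains to find a certificate for $g\circ\Phi$ at a given $B$. Choose sets $K\cap[n]=W_0\subseteq\dots\subseteq W_{w+2}$ of bounded size such that each $W_{j+1}$ represents $B$ over $W_j$, and put $W\coloneqq W_{w+1}$. Say that $B'$ \emph{agrees} with $B$ if, for every $Z\subseteq[n]$ with $|Z|\leq z$, there are embeddings
\[
B^*[W\cup Z]\to B'^*\qquad\text{and}\qquad B'^*[W\cup Z]\to B^*
\]
that fix $W$ pointwise.

Suppose that $B'$ agrees with $B$. Then $B^*[W]=B'^*[W]$. By composing embeddings, we see that $W_{j+1}$ represents $B'$ over $W_j$ for all $j\leq w$. So \Cref{lem:bounded} applies to both structures. Moreover, a tuple whose $R$-support lies in $W$ has the same $w$-type in $U_0$ and in $U'_0$. This follows from \Cref{lem:basic}\,(2.), since the $R$-support of any $w$ further elements has size at most $s_R\leq z$. Hence $B$ has a witness if and only if $B'$ has one, that is, $g(\Phi(B))=g(\Phi(B'))$.

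Every fact $f$ of an expansion $A^*$ has a \emph{justification}: a set $J$ of bounded size, containing the elements of $f$, such that every embedding of $A[J]$ into a $\sigma$-structure $A'$ maps $f$ to a fact of $A'^*$. This follows by induction on the rank. For $S_P(\bar c)$, take $\bar c$, the petals of an $m$-sunflower, and justifications of their facts.

Let $\bar v$ enumerate $W_{w+2}$ together with justifications of all facts of $B^*[W_{w+2}]$. Its length is bounded. Let $w'$ be a sufficiently large bounded number, and suppose that $(B',\bar v)\preceq_{w'}(B,\bar v)$. We show that $B'$ agrees with $B$. First, $B[\bar v]\subseteq B'$, so $B^*[W_{w+2}]\subseteq B'^*$. Since $W_{w+2}$ represents $B$ over $W$, the embeddings of the first kind exist. Second, given $Z$, let $Z'$ consist of $Z$ and justifications of all facts of $B'^*[W\cup Z]$. Its size is bounded independently of $w'$, so we may assume $|Z'|\leq w'$. Then some embedding of $B'[\bar v\cup Z']$ into $B$ fixes $\bar v$. Its restriction to $W\cup Z$ is an embedding of the second kind. Thus $\bar v$ is a certificate, and $g\circ\Phi$ is $w'$-local.
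\end{proof}

\section{Incoherent formulas}

This section shows that the equivalent conditions of \Cref{thm:main} are undecidable, and that two natural strengthenings of the theorem are false. We simulate counter machines, as Gaifman et al.~\cite{GMSV} did for the boundedness problem of Datalog. The simulation uses a variant of the formula $\dep(x,z)\lor\dep(y,z)$, whose model checking problem was shown to be $\NL$-complete in~\cite{FKM}.

A transition of a counter machine changes the state and either increments a counter, decrements a positive counter, checks that a counter is zero, or does nothing. Let $\mach$ be a deterministic counter machine that receives its input in counter~$1$. Let $\mathrm{Acc}(\mach)\subseteq\mathbb N$ be the set of accepted inputs and let $t(\nu)$ be the running time on input $\nu$.

\begin{lemma}\label{lem:machine}
From $\mach$ one can compute a quantifier-free $\DL$-formula $\varphi_\mach$ over a unary vocabulary such that $\MC(\varphi_\mach)\in\NL$ and the following statements are true:
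\begin{enumerate}[(1.)]
\item If a team $T$ falsifies $\varphi_\mach$, then so does a sub-team of size at most $2$, or a sub-team of size $O(\nu+t(\nu)+1)$ for some $\nu\in\mathrm{Acc}(\mach)$ with $\nu\leq|T|$.
\item For every $\nu\in\mathrm{Acc}(\mach)$, there is a team that falsifies $\varphi_\mach$ and has no falsifying sub-team of size less than $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mach'$ start with empty counters, increment counter~$1$ any number of times, and then run $\mach$. We may assume that no transition enters its initial state $\mathit{in}$ or leaves its accepting state $\mathit{acc}\neq\mathit{in}$. Subdivide each transition by a new state and an idle step. Call the old states \emph{even} and the new ones \emph{odd}.

Let there be $e$ counters. We use a unary symbol $\Zero$, a unary symbol $I_q$ for each state $q$, and the variables $\bar x=x_0\cdots x_e$, $\bar y=y_0\cdots y_e$, $u$, $a$, $b$, $z$, and $o$. Consider a transition $\delta$ from $q$ to $q'$. Its \emph{source} and \emph{target} variables $(\bar v,\bar v')$ are $(\bar x,\bar y)$ if $q$ is even, and $(\bar y,\bar x)$ if $q$ is odd. Let $\theta_\delta$ be the conjunction of literals stating that:
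\begin{itemize}
\item $I_q$ is the only state predicate that holds of $v_0$, and $I_{q'}$ is the only one that holds of $v'_0$;
\item $u=z$ if $q$ is even, and $u=o$ if $q$ is odd;
\item for $1\leq i\leq e$, the pair $(v_i,v'_i)$ equals $(a,b)$, $(b,a)$, or $(z,z)$ if $\delta$ increments, decrements, or checks counter $i$, respectively, and $v_i=v'_i$ otherwise;
\item $v_1=\dots=v_e=z$ if $q=\mathit{in}$.
\end{itemize}
Put $\varphi_\mach\coloneqq\chi\land\psi$, where
\begin{align*}
\chi&\coloneqq\Zero(z)\land\lnot\Zero(o)\land\lnot\Zero(b)\land\Bigl(\bigvee\nolimits_\delta\theta_\delta\Bigr)\land\dep(z)\land\dep(o)\land\dep(a,b)\land\dep(b,a),\\
\psi&\coloneqq\bigl(\lnot I_{\mathit{in}}(x_0)\land\lnot I_{\mathit{acc}}(x_0)\land\dep(\bar x,u)\bigr)\lor\dep(\bar y,u).
\end{align*}
The formula $\chi$ is $2$-coherent. Let $T$ be a non-empty team that satisfies $\chi$. View each assignment as a directed edge from the value of its source variables to the value of its target variables. Two edges at a vertex agree on $u$ if and only if both enter it or both leave it. So $T$ satisfies $\psi$ if and only if each edge can be given to one of its ends in such a way that no vertex gets both an entering and a leaving edge, and no initial or accepting vertex gets any edge.

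This is possible if and only if no path leads from an initial to an accepting vertex. Indeed, along such a path each edge in turn would have to be given to its head. If there is no such path, give an edge to its head if its tail is reachable from an initial vertex, and to its tail otherwise. In particular, $\MC(\varphi_\mach)\in\mathrm{coNL}=\NL$.

The values of $(a,b)$ in $T$ form a partial injection $f$ whose image misses the value $0$ of $z$. Hence $0,f(0),f^2(0),\dots$ are distinct as long as they are defined, and $f^i(0)$ can be defined only if $i\leq|T|$. By induction, a path from an initial vertex describes a run of $\mach'$ in which $f^i(0)$ stands for the number $i$. A path to an accepting vertex thus describes the accepting run for some $\nu\in\mathrm{Acc}(\mach)$ with $\nu\leq|T|$. Its edges form a falsifying sub-team. This proves (1.).

For (2.), take the team of the steps of the accepting run for $\nu$, with numbers and states as values. Here $z=0$ and $o=1$, and $(a,b)=(0,1)$ in steps that change no counter. A falsifying sub-team contains the only step that starts $\mach$, and a path from an initial vertex to this step. So $f^\nu(0)$ is defined in the sub-team, which therefore has size at least $\nu$.
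\end{proof}

\begin{theorem}\label{thm:undec}
For quantifier-free $\DL$-formulas with equalities and unary relation symbols, coherence is $\Sigma^0_2$-complete, and $k$-coherence is $\Pi^0_1$-complete for every $k\geq2$.
\end{theorem}
\begin{proof}
The upper bounds follow from \Cref{prop:known}\,(2.); the one for $k$-coherence is due to~\cite{Barlag}. By \Cref{lem:machine}, the formula $\varphi_\mach$ is coherent if and only if $\mathrm{Acc}(\mach)$ is finite. Counter machines accept exactly the recursively enumerable sets~\cite{Minsky}, and finiteness of such sets is $\Sigma^0_2$-complete~\cite{Rogers}.

Now let $\mach$ erase its input, simulate a given machine, and accept if that machine halts. If it does not halt, then $\varphi_\mach$ is $2$-coherent. If it halts, then $\varphi_\mach$ is incoherent.
\end{proof}

\begin{theorem}\label{thm:intermediate}
There is a quantifier-free $\DL$-formula $\varphi$ over a unary vocabulary such that $\MC(\varphi)\in\NL\setminus\AC$ and parity has no constant-depth, polynomial-size circuits with oracle gates for $\MC(\varphi)$. In particular, $\MC(\varphi)$ is not $\LOG$-hard under $\AC$ reductions.
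\end{theorem}
\begin{proof}
Let $\nu_0=1$ and $\nu_{i+1}=2^{2^{\nu_i}}$. Some $\mach$ accepts exactly these numbers, in time polynomial in the input $\nu$: it generates the sequence by repeated doubling and stops as soon as a value exceeds $\nu$. The formula $\varphi\coloneqq\varphi_\mach$ is incoherent, so $\MC(\varphi)\notin\AC$ by \Cref{thm:main}.

Suppose that parity has such circuits, and consider the one for $n=2^{\nu_i}$ bits, with $i$ large. Each oracle gate receives a team of size $n^{O(1)}<\nu_{i+1}$. By \Cref{lem:machine}, this team falsifies $\varphi$ if and only if a sub-team of size $(\log n)^{O(1)}$ does. Whether a given set of that many assignments is a falsifying sub-team depends on $(\log n)^{O(1)}$ input bits of the gate. So the gate can be replaced by a CNF of size $2^{(\log n)^{O(1)}}$. This contradicts the fact that constant-depth circuits for parity have size $2^{n^{\Omega(1)}}$~\cite{Hastad}.
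\end{proof}

Over all structures, first-order definability implies coherence even for formulas with universal quantifiers~\cite[Thm.~12]{Barlag}. A variant of the counterexample to the \L{}o\'s--Tarski theorem~\cite{Tait} shows that this fails in the finite.

\begin{proposition}\label{prop:universal}
There is an incoherent $\DL$-formula $\varphi$ without existential quantifiers such that $\MC(\varphi)$ is $\FO$-definable on finite structures.
\end{proposition}
\begin{proof}
Let $\chi(x,y)$ be a universal first-order formula stating that $<$ is a linear order, that the unary relation $E$ contains at most its two end points, that $I(x)\land\lnot I(y)$ holds, and that no element lies between $x$ and $y$. Put
\[
\varphi\coloneqq\chi\land\bigl((\lnot E(x)\land\dep(x,y))\lor\dep(y,x)\bigr).
\]
In a finite structure, a non-empty team that satisfies $\chi$ is a set of edges of the path formed by the order. As in the analysis of $\dep(x,y)\lor\dep(y,x)$ in~\cite{FKM}, the second conjunct asks for an injective map that sends each edge to one of its ends; here the map must also avoid $E\cap I$. Such a map exists unless the team contains every edge of the path and both end points lie in $E\cap I$. This condition is first-order. It holds for arbitrarily large teams, and all proper sub-teams of these teams satisfy $\varphi$.
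\end{proof}

\section{Outlook}

We have shown that a quantifier-free formula of dependence logic can be checked in $\AC$ exactly when it is coherent. Three questions remain.
\begin{enumerate}
\item Does \Cref{thm:main} hold for circuits with gates that count modulo a prime? Our switching lemma does not apply to such gates.
\item Our bound on the size of the obstructions grows at least as fast as a tower of exponentials in the depth of the circuits. For homomorphism preservation, the non-elementary bound on the quantifier rank in~\cite{Rossman08} was made polynomial in~\cite{Rossman17}. Is there a comparable improvement for sunflower-closed classes?
\item The formulas of \Cref{lem:machine} use relation symbols and equalities. For which fragments without them is coherence decidable?
\end{enumerate}

\end{document}
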